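# The Round Complexity of Distributed Load Management in Anycast-based CDNs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an anycast-based Content Distribution Network (CDN), traffic admitted by one node spills over to the proxies of others, so the nodes must coordinate their offloading decisions. Sinha, Mani, Liu, Flavel and Maltz gave a distributed algorithm for this problem. Its stated convergence bound degrades as $\sqrt N$ with the number of nodes, which they attribute to the need for coordination. We determine how much coordination is needed. We use their queueing and latency costs, bounded arrival rates, and a correlation matrix that has a symmetric zero pattern and is known offline. With equal proxy capacities, $\Theta(N^{3/10})$ rounds of anycast communication are necessary and sufficient, in the worst case, to come within a fixed additive error of the optimal cost. In the first half of the paper we prove the lower bound. It applies to every algorithm, even when all self-correlations exceed $0.99$. In the second half we give a matching algorithm, in which nodes read the exact rates of all $N$ categories of control packets. More generally, we find the number of rounds, up to logarithmic factors, jointly in the network size, the accuracy, the maximum degree and the smallest capacity.

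## 1 Introduction

CDNs such as FastRoute [2] give all of their edge proxies a single IP address. Each proxy has a co-located DNS server, which decides how much traffic to admit to the edge and how much to offload to a distant data center. Internet routing decides where the admitted traffic lands. The best decision at one node therefore depends on the decisions of its neighbors, and through them on arrival rates far away.

Sinha et al. [1] posed this as a convex program and solved it by dual decomposition. Prices travel in *FastControl* packets, which follow the same anycast routes as the requests. Their Theorem 3.3 states an error of $c/\sqrt k$ after $k$ steps, with $c=\Theta(\sqrt N)$. They give no lower bound, so it is not clear how much of this slowdown is inherent in the problem.

Several lines of work bear on the question. Accelerated dual methods [3] improve the dependence on $k$, with constants that depend on the optimal prices. Papers [4, 5, 6] show that the influence of distant data decays exponentially, at a rate set by a spectral gap or a condition number. Here the condition number can grow linearly in $N$, so even a square-root dependence on it gives nothing below $\sqrt N$. Kuhn, Moscibroda and Wattenhofer [7] solve packing linear programs to relative error $\delta$ in $O(\delta^{-1}\log N)$ rounds, and Chang and Li [8] give nearly tight bounds of this order for integer programs. Since our cost can be of order $N$, a fixed additive error corresponds to $\delta\approx 1/N$, where those bounds are trivial. The lower bounds in [9, 10] concern consensus optimization with adversarially chosen local functions. Recent work treats price-based traffic allocation with congested servers [11] and load balancing on unrelated machines [12]. To our knowledge, none of these results determines the round complexity of the problem in [1].

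Our contributions are the following.

- In Section 2, we define a model containing every algorithm that coordinates through anycast traffic in synchronous rounds.
- In Section 3, we prove a lower bound in this model, using the cost functions and constants from the experiments of [1]. For equal capacities and a fixed additive error, the bound is $\Omega(N^{3/10})$.
- In Section 4, we give a deterministic algorithm in the same model, with the network known offline. It matches the $N^{3/10}$ bound up to a constant, and the general bound up to logarithmic factors.
- In Section 5, we evaluate the bounds in several regimes. With equal capacities and bounded degree, $O(\log^2N)$ rounds suffice for a fixed error. If capacities may be arbitrarily small, $\Omega(\sqrt N)$ rounds are needed even at degree two.

## 2 System Model

**Nodes and coupling:** There are $N$ nodes. Node $j$ has arrival rate $A_j\in[0,1]$ and admits a load $y_j\in[0,A_j]$, written $A_jx_j$ in [1]. A fraction $C_{ji}$ of this load lands at proxy $i$, where the correlation matrix $C$ is row-stochastic. The load on proxy $i$ is

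$$S_i=\sum_j C_{ji}y_j .$$

The entry $C_{ii}$ is the *self-correlation* of node $i$. We assume that $C_{ij}>0$ if and only if $C_{ji}>0$. The protocol of [1] needs this too, since it uses the ratios $C_{ji}/C_{ij}$.

Distinct nodes $i,j$ are *neighbors* if $C_{ij}>0$, and *hops* refer to this graph. We write $\Gamma_i$ for the set consisting of $i$ and its neighbors, and $\nu_i=|\Gamma_i|$.

**Costs:** The objective is $W(y)=\sum_i g_i(S_i)+\sum_j h_j(y_j)$, where

$$g_i(S)=\frac{S}{1-S/T_i},\qquad h_j(y)=10\,(A_j-y)(d_j+A_j-y),$$

and $g_i(S)=\infty$ for $S\ge T_i$. Here $g_i$ is the queueing cost at a proxy of capacity $T_i\in[\tau,0.7]$, and $h_j$ is the cost of offloading, with latency parameter $d_j\in[0,1]$. The case $\tau=0.7$ of *equal capacities* gives the costs used in Section 5 of [1]. We write $y^*$ for the unique minimizer and $W^*=W(y^*)$.

**Distributed algorithms:** Every node knows the network $(C,T,d)$, but initially only node $j$ knows $A_j$. In each *round*, node $j$ chooses a load $y_j$ and a rate $r_{jl}\ge0$ of control packets for each category $l=1,\dots,N$. Node $i$ then observes $S_i$ and the $N$ received rates $\sum_jC_{ji}r_{jl}$. A node's choices may depend arbitrarily on what it has observed and on shared randomness. After $k$ rounds, each node outputs its load.

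One iteration of either algorithm in [1] takes at most two rounds. The model is more generous than [1], where a node uses only its own row and column of $C$ and monitors one category.

> **Lemma 2.1.** (a) If two arrival vectors agree within $k$ hops of node $i$, then the output of $i$ after $k$ rounds has the same distribution under both.
> (b) In $k$ rounds, every node can learn all arrival rates within $k$ hops.

*Proof.* See Appendix 7.1.

**Performance metric:** Let $2\le\Delta\le N-1$, $0<\tau\le0.7$ and $0<\epsilon\le N$. Consider all $N$-node networks with maximum degree at most $\Delta$ and capacities in $[\tau,0.7]$. Let $K$ be the least $k$ such that each of them has a $k$-round algorithm with $\mathbb E\,W(y)\le W^*+\epsilon$ for every $A\in[0,1]^N$. We will show that $K$ is governed by

$$\Lambda=\min\{\Lambda_1,\Lambda_2,\Lambda_3,\Lambda_4,\Lambda_5,N\},$$

where

$$\Lambda_1=\Big(\frac N\epsilon\Big)^{1/2},\qquad \Lambda_2=\Big(\frac{N\Delta^2}{\tau^2\epsilon}\Big)^{1/8},\qquad \Lambda_3=\Big(\frac\Delta\tau\Big)^{1/2},$$

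$$\Lambda_4=\Big(\frac{N^3}{\tau^2\epsilon}\Big)^{1/10},\qquad \Lambda_5=\Big(\frac N\tau\Big)^{1/3}.$$

**The optimality gap:** Since $W(0)$ is finite, the optimal loads satisfy $S_i^*<T_i$. Define the prices $\mu_i=g_i'(S_i^*)\ge1$ and $\beta_j=\sum_iC_{ji}\mu_i$. Put $z=y-y^*$ and

$$F_j(y_j)=h_j(y_j)-h_j(y_j^*)+\beta_jz_j,\qquad G_i(S)=g_i(S)-g_i(S_i^*)-\mu_i(S-S_i^*).$$

The linear terms cancel on summation, and optimality gives $(h_j'(y_j^*)+\beta_j)z_j\ge0$. Hence

$$W(y)-W^*=\sum_jF_j(y_j)+\sum_iG_i(S_i),\qquad F_j(y_j)=10z_j^2+|h_j'(y_j^*)+\beta_j|\,|z_j|. \tag{1}$$

All $F_j$ and $G_i$ are convex, non-negative and zero at the optimum. In particular,

$$W(y)-W^*\ge10\,\|y-y^*\|_2^2. \tag{2}$$

## 3 A Lower Bound on Coordination

### 3.1 Motivation

High self-correlation suggests that a disturbance should die out within a few hops. A busy proxy can defeat this intuition. Near capacity, a large change in its price corresponds to a small change in its load. If two groups of nodes feed it and one admits more, the other should admit less by almost the same amount. A chain of such proxies carries a disturbance a long way.

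Chains are a standard device in optimization lower bounds [9, 10]. The difficulty here is that the costs are prescribed, so making a proxy busy and tightly coupled uses up many of the $N$ nodes.

### 3.2 Long-Range Coupling: An Example

Fix integers $\ell\ge20$ and $m\ge1$, and a number $s\in[1/\ell,1/20]$. Put

$$T_{\rm hub}=\frac{ms}{48\ell^2},\qquad a=\frac{1-s}{96\,\ell^2s}. \tag{3}$$

The *chain* has hubs $1,\dots,\ell$ and groups $0,\dots,\ell$ of $m$ leaves each.

- A leaf in group $t$ sends a fraction $s^2$ of its load to each of the hubs $t$ and $t+1$ that exists, and keeps the rest. Its capacity is $0.7$.
- A hub has capacity $T_{\rm hub}$ and no arrivals. Its self-correlation is $0.995$, and the rest of its row is spread evenly over its $2m$ neighboring leaves.
- Leaves in groups $1,\dots,\ell-1$ have arrival rate $2a$ and a common latency parameter $d\approx0.3$, specified in Appendix 7.2.
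- Leaves in the two end groups have latency parameter $1$. Their arrival rates will vary.

Every self-correlation is at least $0.995$.

> **Lemma 3.1.** The chain has two arrival vectors that differ only on the end groups, and whose optimal loads differ by at least $a/2$ at every leaf.

*Proof.* See Appendix 7.2.

*Discussion.* The exponent $3/10$ can be read off informally from (3). Equal capacities force $ms\approx\ell^2$, so $a\approx m/\ell^4$. The chain has $N\approx\ell m$ nodes. With far fewer than $\ell$ rounds, the middle leaves cannot tell the two inputs apart. By (2), this costs about $Na^2\approx N^3/\ell^{10}$.

### 3.3 The Lower Bound

> **Theorem 3.2.** Let $c_1=10^{-6}$. For all admissible $N,\Delta,\tau,\epsilon$,
> $$K\ge \tfrac12c_1\Lambda-20 .$$
> The bound already holds for networks whose self-correlations are all at least $0.995$.

*Proof.* See Appendix 7.3.

**Special case (strictly positive correlations).** The example uses zeros in $C$. If all entries are positive and rates are read exactly, Lemma 2.1(b) solves the problem in one round. That conclusion relies on infinite precision.

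To make this precise, consider a *packet model*. Each request or control packet released by node $j$ lands at proxy $i$ with probability $C_{ji}$, independently of the others, and may carry an arbitrary message. A node observes only the packets that land at its own proxy.

> **Corollary 3.3.** Take $\Delta=N-1$ and any finite $B$. There is a network with all $C_{ij}>0$ and all $C_{ii}>0.99$ with the following property. Every packet-model algorithm that releases at most $B$ packets in total, and has expected error at most $\epsilon$ for every $A$, needs at least $\frac12c_1\Lambda-20$ rounds.

*Proof.* See Appendix 7.4.

## 4 A Matching Algorithm

### 4.1 Motivation

The algorithm repeatedly re-optimizes the loads inside clusters of small radius, holding the other loads fixed. This is an overlapping Schwarz method [5, 13]. Averaging over $O(\log N)$ clusterings is taken from [7], and we build the clusters with exponential clocks, as in [14, 15].

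Two further ingredients are needed to match Theorem 3.2. The first is a bound on the error at cluster boundaries that does not involve the prices, which can be very large. It allows boundaries to be sharp near proxies of low degree, and requires them to be gradual near proxies of high degree. The second is a clustering that exploits the scarcity of high-degree proxies along shortest paths. It also avoids the usual $\log N$ loss in the radius.

### 4.2 Degree-Sensitive Covers

Let $\sigma:[1,\infty)\to(0,1]$ be non-increasing. A *$\sigma$-cover* consists of disjoint sets of nodes, called clusters, and weights $\phi_i\in[0,1]$ such that:

- **(C1)** nodes in different clusters are more than two hops apart;
- **(C2)** if $\phi_i>0$, then $\Gamma_i$ is contained in a cluster;
- **(C3)** $|\phi_i-\phi_{i'}|\le\sigma(\nu_i)$ whenever $i'$ is within two hops of $i$.

Node $j$ is *interior* if $\phi_i=1$ for all $i\in\Gamma_j$.

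> **Lemma 4.1.** Every network has a list of $O(\log N)$ $\sigma$-covers such that each node is interior in at least a quarter of them. Each cluster lies within $R$ hops of a single node, where
>
> (i) $R\le16\ln(20N)/\sigma(\Delta+1)$, and
>
> (ii) $R\le\big(150N(16b/\kappa)^b\big)^{1/(b+1)}$ for all $b,\kappa>0$ such that $\sigma(\nu)\ge\kappa\nu^{-1/b}$ for every $\nu\ge1$.

*Proof.* See Appendix 7.5.

For $\delta\in(0,1]$ we use

$$\sigma_\delta(\nu)=c_0\max\Big\{\delta^{1/2},\ \ \delta^{1/8}(\tau/\nu)^{1/4},\ \ (\tau/\nu)^{1/2}\Big\},\qquad c_0=\frac1{2000}. \tag{4}$$

The covers do not depend on $A$, so they are prepared offline.

---

**Algorithm 1: Cluster Re-optimization**

1. *Initialize:* $y\leftarrow0$ and $P\leftarrow\lceil\log_{10/9}(20N/\epsilon)\rceil$.
2. **For** $p=0,1,\dots,P-1$:
   - Take the list of $\sigma_\delta$-covers from Lemma 4.1, with $\delta=0.9^{\,p}$.
   - For each cover, minimize $W$ over the loads of the clustered nodes, keeping the other loads at $y$.
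   - Replace $y$ by the average of these minimizers.
3. **Output** $y$.

---

By (C1), no proxy receives load from two clusters. Each minimization therefore splits into one convex problem per cluster. To run the algorithm, each node collects the arrival rates on which its own output depends, using Lemma 2.1(b), and computes that output.

### 4.3 Convergence of the Algorithm

> **Lemma 4.2.** Suppose that $W(y)<\infty$, and that one phase with parameter $\delta$ takes $y$ to $y^+$. Then
> $$W(y^+)-W^*\le0.81\,\big(W(y)-W^*\big)+\delta N .$$

*Proof.* See Appendix 7.6.

> **Theorem 4.3.** Algorithm 1 is deterministic, none of its iterates overloads a proxy, and its output satisfies $W(y)\le W^*+\epsilon$. In the model of Section 2, it can be implemented in
> $$O\Big(\min\Big\{\Lambda_1\log N,\ \ \Lambda_2\log N,\ \ \Lambda_3\log N\log\tfrac{2N}\epsilon,\ \ \Lambda_4,\ \ \Lambda_5\log\tfrac{2N}\epsilon,\ \ N\Big\}\Big)$$
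> rounds, with an absolute implied constant.

*Proof.* See Appendix 7.7.

## 5 Evaluation of the Bounds

**Equal capacities.** With $\tau=0.7$ and no restriction on the degree, Theorems 3.2 and 4.3 give three regimes. Each lower bound applies once the listed quantity exceeds an absolute constant.

| Additive error | Order of the lower bound | Extra factor in the upper bound |
|---|---|---|
| $N^{1/2}\le\epsilon\le N$ | $(N/\epsilon)^{1/2}$ | $O(\log N)$ |
| $N^{-1/3}\le\epsilon\le N^{1/2}$ | $(N^3/\epsilon)^{1/10}$ | $O(1)$ |
| $\epsilon\le N^{-1/3}$ | $N^{1/3}$ | $O(\log(2N/\epsilon))$ |

> **Corollary 5.1.** For equal capacities, unrestricted degree and any fixed $\epsilon>0$, we have $K=\Theta(N^{3/10})$.

**Degree.** For equal capacities and fixed $\epsilon$, the number of rounds is $\min\{\Delta^{1/2},\,N^{1/8}\Delta^{1/4},\,N^{3/10}\}$ up to logarithmic factors. At bounded degree it is $O(\log^2N)$. Thus a polynomial need for coordination arises only when some proxies collect traffic from many nodes.

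**Unequal capacities.** If $\tau\le N^{-3/2}$ and $\epsilon$ is fixed, then $\Lambda=\Theta(\sqrt N)$ for every $\Delta\ge2$. Hence $\Omega(\sqrt N)$ rounds are necessary. On the other hand, $O(\sqrt N\log N)$ rounds suffice however small the capacities are.

**The dual algorithm.** The constant $c=\Theta(\sqrt N)$ in [1] suppresses the dependence on the total arrival rate and on the optimal prices, so it is not a worst-case bound over our class. For a direct comparison, take $C=I$, $A_i=d_i=1$ and $T_i=0.7$. The step size prescribed in [1] is then at most $2\epsilon/N^2$, and each price rises by at most this amount per iteration, starting from zero. A node admits all of its traffic until its price exceeds $10$. Every proxy therefore stays overloaded for $\Omega(N^2/\epsilon)$ iterations.

The dual algorithm is much simpler than Algorithm 1 and needs less knowledge of $C$. Our bounds count rounds, and do not count packets or computation. Their constants are not optimized, and they say nothing quantitative about the 60-node system studied in [1].

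## 6 Conclusion

We have determined, up to logarithmic factors, how many rounds of anycast communication the load-management problem of [1] requires when the network is known offline and arrival rates are bounded. For equal capacities and a fixed additive error, the answer is $\Theta(N^{3/10})$. The exponent comes from a balance between the curvature of the queueing cost and the number of nodes needed to keep a proxy busy, and self-correlations above $0.99$ do not reduce it. It remains open whether a lightweight price update, using only one row and one column of $C$ at each node, can attain this bound. The logarithmic gaps in the other regimes are also open.

## References

[1] A. Sinha, P. Mani, J. Liu, A. Flavel, D. Maltz. Distributed load management algorithms in anycast-based CDNs. arXiv:1603.00406, 2016. Conference version: Allerton 2015, arXiv:1509.08194.

[2] A. Flavel et al. FastRoute: A scalable load-aware anycast routing architecture for modern CDNs. NSDI, 2015.

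[3] A. Beck, A. Nedić, A. Ozdaglar, M. Teboulle. An $O(1/k)$ gradient method for network resource allocation problems. IEEE Transactions on Control of Network Systems 1, 2014.

[4] P. Rebeschini, S. Tatikonda. Locality in network optimization. arXiv:1509.06246.

[5] S. Shin, V. M. Zavala, M. Anitescu. Decentralized schemes with overlap for solving graph-structured optimization problems. arXiv:1810.00491.

[6] R. Brown et al. On local computation for optimization in multi-agent systems. arXiv:2002.12313.

[7] F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: Lower and upper bounds. Journal of the ACM 63, 2016.

[8] Y.-J. Chang, Z. Li. The complexity of distributed approximation of packing and covering integer linear programs. arXiv:2305.01324.

[9] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[10] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

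[11] T. Sarkar, B. Krishnamachari. Joint network-and-server congestion in multi-source traffic allocation: A convex formulation and price-based decentralization. arXiv:2602.03246.

[12] A. Bernstein, A. Gupta, Z. Wang. Distributed load balancing on unrelated machines. arXiv:2607.10075.

[13] X.-C. Tai, J. Xu. Global and uniform convergence of subspace correction methods for some convex optimization problems. Mathematics of Computation 71, 2002.

[14] G. L. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA, 2013.

[15] N. Buchbinder, J. Naor, R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. STOC, 2013.

## 7 Appendix

### 7.1 Proof of Lemma 2.1

(a) Fix all random choices. What node $i$ observes in a round is determined by the actions of the nodes in $\Gamma_i$. By induction, its information after $t$ rounds is a function of the arrival rates within $t$ hops.

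(b) We use category $l$ to spread $A_l$. In round $t$, the nodes exactly $t-1$ hops from $l$ emit this category at rate $A_l$, and no other node emits it. A node $i$ that is $t$ hops from $l$ receives it at rate $A_l\sum_jC_{ji}$, where $j$ ranges over the emitting nodes. The sum is positive and known to $i$, so $i$ learns $A_l$. ∎

### 7.2 Proof of Lemma 3.1

From (3), we have $a\le1/(96\ell)\le1/1920$ and $2ms^2a=T_{\rm hub}(1-s)$.

Let $g$ be the queueing cost at capacity $0.7$. On $[0,2a]$ it satisfies $1\le g'\le1.01$ and $0<g''<3$. Put $\chi=1-2s^2$. The marginal value of admitted load at an inner leaf, before charging for the hubs, is

$$V(y)=10d+20(2a-y)-\chi g'(\chi y).$$

Choose $d$ so that $V(a)=2$, which gives $d\in(0.29,0.31)$. On $[0,2a]$ we have $20\le-V'\le23$.

*A sufficient condition for optimality.* Suppose that numbers $y_0,\dots,y_\ell\in[0,2a]$ and $\mu_1,\dots,\mu_\ell\in(0,\frac32s^{-2}]$ satisfy

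$$ms^2(y_{t-1}+y_t)=T_{\rm hub}\big(1-\mu_t^{-1/2}\big),\qquad1\le t\le\ell, \tag{5}$$

$$V(y_t)=s^2(\mu_t+\mu_{t+1}),\qquad1\le t\le\ell-1. \tag{6}$$

Give the leaves of the two end groups arrival rates $y_0$ and $y_\ell$, and let every leaf of group $t$ admit $y_t$.

Equation (5) says that hub $t$ is below capacity and has marginal cost $\mu_t$. Equation (6) says that the partial derivative of $W$ vanishes at every inner leaf. An end leaf admits all of its arrivals, and its partial derivative is at most $-10+1.01+1.5<0$. Hubs have nothing to admit. By convexity, these loads are optimal.

*First solution.* The values $y_t=a$ and $\mu_t=s^{-2}$ satisfy (5) and (6).

*Second solution.* Write

$$y_t=a+(-1)^tu_t,\qquad \mu_t=s^{-2}\big(1+(-1)^tp_t\big),$$

and start from $u_0=u_1=a/2$ and $p_1=0$. Then (5) holds for $t=1$. In these variables, (6) and (5) read

$$p_{t+1}-p_t=(-1)^t\big(V(a)-V(y_t)\big),$$

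$$u_t-u_{t-1}=\frac{(-1)^t\big(1-(1+(-1)^tp_t)^{-1/2}\big)}{48\ell^2}.$$

Use these equations alternately to define $p_2,u_2,p_3,\dots,u_\ell$.

If $0\le u_t\le a$, the first right-hand side lies in $[0,23u_t]$ by the mean value theorem. If $0\le p_t\le\frac12$, the second lies in $[0,p_t/(48\ell^2)]$. Suppose that $u_1,\dots,u_t\in[a/2,a]$ for some $t<\ell$. Then

$$0\le p_2\le\dots\le p_{t+1}\le23a\ell<\tfrac12,$$

and consequently

$$\frac a2\le u_{t+1}\le\frac a2+\ell\cdot\frac{23a\ell}{48\ell^2}<a .$$

By induction, the recursion is well defined and stays in the required ranges. The two solutions differ by $u_t\ge a/2$ in every group $t$. ∎

### 7.3 Proof of Theorem 3.2

The claim is trivial if $c_1\Lambda<40$. Otherwise, put

$$\ell=\lfloor c_1\Lambda\rfloor,\qquad m=\Big\lfloor\min\Big\{\frac\Delta2,\ \frac N{3\ell},\ 33\ell^3\Big\}\Big\rfloor,\qquad s=\max\Big\{\frac1\ell,\ \frac{48\tau\ell^2}m\Big\}.$$

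*The parameters are admissible.* We have $\ell\ge40$. Since $\Delta\ge2$ and $\ell\le c_1N$, we have $m\ge1$, and so $m\ge\min\{\Delta/4,\ N/(6\ell),\ 33\ell^3\}$. Therefore

$$s\le\max\Big\{\frac2\ell,\ \frac{192\tau\ell^2}\Delta,\ \frac{288\tau\ell^3}N\Big\}. \tag{7}$$

This is at most $1/20$, because $\ell\le c_1\Lambda_3$ and $\ell\le c_1\Lambda_5$. The hub capacity is $T_{\rm hub}=\max\{m/(48\ell^3),\tau\}\in[\tau,0.7]$. All degrees are at most $2m\le\Delta$.

Using (7) and $\ell\le c_1\min\{\Lambda_1,\Lambda_2,\Lambda_4\}$, we also get

$$\ell^2s\le288\max\Big\{\ell,\ \frac{\tau\ell^4}\Delta,\ \frac{\tau\ell^5}N\Big\}\le288\,c_1\sqrt{N/\epsilon}.$$

By (3), it follows that $a\ge30\sqrt{\epsilon/N}$.

*The network.* A chain has at most $3\ell m\le N$ nodes. Take $\lfloor N/(3\ell m)\rfloor\ge N/(6\ell m)$ disjoint chains. Make the remaining nodes isolated, with capacity $0.7$ and no arrivals. Let $A$ and $A'$ use the two arrival vectors of Lemma 3.1 on every chain, and let $y^*$ and $y'^*$ be their optima.

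Call a leaf *central* if its group satisfies $\ell/4<t<3\ell/4$. There are at least $\ell/2-1\ge0.45\ell$ such groups in each chain, and hence at least $0.075N$ central leaves. Each of them is more than $\ell/2$ hops from every end group.

*The error.* Consider an algorithm with at most $\ell/2$ rounds. By Lemma 2.1(a), the output $Y_j$ of a central leaf has the same distribution under $A$ and $A'$. By (2), the sum of the expected errors on the two inputs is at least

$$10\sum_{j\ \rm central}\mathbb E\big[(Y_j-y_j^*)^2+(Y_j-y_j'^*)^2\big]\ \ge\ 5\sum_{j\ \rm central}(y_j^*-y_j'^*)^2\ \ge\ 5\cdot0.075N\cdot\frac{a^2}4\ >\ 80\epsilon. \tag{8}$$

One of the two errors exceeds $\epsilon$. Hence $K>\ell/2$, which proves the theorem. ∎

### 7.4 Proof of Corollary 3.3

Assume again that $c_1\Lambda\ge40$, and take the network and the two inputs of Appendix 7.3. Replace $C_{ij}$ by $C_{ij}^\xi=(1-\xi)C_{ij}+\xi/N$, for a small $\xi>0$.

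For each input, the optimum under $C^\xi$ tends to the optimum under $C$ as $\xi\to0$. Indeed, the objectives converge uniformly on any sufficiently small ball around the latter, within the feasible box. By (2) and convexity, the new minimizer eventually lies inside that ball.

Under $C^\xi$, each packet is routed according to $C$, except that with probability $\xi$ it is diverted to a uniformly random node. Couple a run of the algorithm with an ideal run in which no packet is diverted. The two runs differ with probability at most $\xi B$.

In the ideal run packets travel one hop per round, so the proof of Lemma 2.1(a) applies to it. Each squared difference in (8) is at most $1$. Hence, with at most $\ell/2$ rounds, the sum of the two expected errors is at least

$$80\epsilon-o(1)-20\,\xi BN\qquad\text{as }\xi\to0,$$

uniformly over algorithms. For small $\xi$ this exceeds $2\epsilon$, and all self-correlations exceed $0.99$. ∎

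### 7.5 Proof of Lemma 4.1

We apply the construction to each connected component separately. Sums and extrema below range over one component.

*Construction.* For an edge $e=\{u,u'\}$, put

$$D_e=\max\{\nu_i:i\in\Gamma_u\cup\Gamma_{u'}\},\qquad w_e=\frac{\sigma(D_e)}{16}\le\frac1{16}.$$

Let $\rho$ be the shortest-path metric with edge lengths $w_e$, and define

$$\pi_j(v)=\frac{e^{-\rho(v,j)}}{\sum_xe^{-\rho(x,j)}} .$$

Draw independent exponential variables $X_v$ of mean one, and set

$$q_v(j)=\min\Big\{\ln\big(20N\pi_j(v)\big),\ \ \min_{v'\ne v}\ln\frac{\pi_j(v)/X_v}{\pi_j(v')/X_{v'}}\Big\},\qquad q(j)=\max_vq_v(j).$$

Every logarithm here is a $2$-Lipschitz function of $j$ in the metric $\rho$. The same is therefore true of $q_v$ and $q$, which change by at most $1/8$ per hop. For each $j$, at most one $q_v(j)$ is positive.

The clusters and weights are

$$U_v=\{j:q_v(j)>\tfrac14\},\qquad\phi_i=\min\{1,\ \max\{0,\ 4q(i)-2\}\}.$$

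*Cover properties.* A node within two hops of $U_v$ has $q_v>0$, so it lies in no other cluster. This is (C1).

If $\phi_i>0$, then $q_v(i)>\frac12$ for some $v$, and so $\Gamma_i\subseteq U_v$. This is (C2).

Every edge $e$ on a path of at most two hops from $i$ has $D_e\ge\nu_i$. Such a path has length at most $\sigma(\nu_i)/8$. Since $\phi$ is $8$-Lipschitz, (C3) follows.

*Interior nodes.* If $q(j)\ge1$, then $q\ge\frac78$ on $\Gamma_j$, so $j$ is interior. The variables $X_v/\pi_j(v)$ are independent exponentials with rates $\pi_j(v)$. Hence the inner minimum in $q_v(j)$ is at least $1$ with probability

$$\frac{\pi_j(v)}{\pi_j(v)+e\,(1-\pi_j(v))}\ge\frac{\pi_j(v)}e .$$

These events are disjoint for different $v$. The nodes $v$ with $\ln(20N\pi_j(v))<1$ have total $\pi_j$-mass at most $e/20$. Thus

$$\Pr[q(j)\ge1]\ge\frac1e-\frac1{20}>0.3 .$$

Take $M=\lceil200\ln(2N)\rceil$ independent covers. By Hoeffding's inequality, a given node is interior in fewer than $M/4$ of them with probability at most $e^{-M/200}\le1/(2N)$. So some list works for all nodes.

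*Radius.* Let $j\in U_v$. Then $20N\pi_j(v)\ge1$, that is,

$$\sum_xe^{\rho(v,j)-\rho(x,j)}\le20N. \tag{9}$$

The term $x=j$ gives $\rho(v,j)\le\ln(20N)$. Every edge has length at least $\sigma(\Delta+1)/16$, which proves (i).

For (ii), let $n$ be the hop distance from $v$ to $j$, and fix a $\rho$-shortest path from $v$ to $j$. For $t=1,\dots,n$, let $u_t$ be the first node on the path at hop distance $t$ from $v$. Let $D_t$ and $w_t$ be the values of $D_e$ and $w_e$ for the path edge entering $u_t$, and let $i_t$ be a node attaining the maximum in $D_t$. Put $\rho_t=\rho(v,u_t)$ and $\rho_0=0$.

The nodes $u_t$ occur in order along the path, so $\rho_t-\rho_{t-1}\ge w_t$. Therefore

$$\sum_tw_te^{-\rho_t/b}\le\int_0^\infty e^{-x/b}\,dx=b. \tag{10}$$

The set $\Gamma_{i_t}$ has $D_t$ nodes, whose hop distances from $v$ lie between $t-3$ and $t+2$. Hence any node belongs to $\Gamma_{i_t}$ for at most six values of $t$. Each $x\in\Gamma_{i_t}$ is within three hops of $u_t$, so $\rho(v,j)-\rho(x,j)\ge\rho_t-\frac3{16}$. By (9),

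$$\sum_tD_te^{\rho_t}\le6e^{3/16}\cdot20N\le150N. \tag{11}$$

The hypothesis on $\sigma$ gives $D_tw_t^b\ge(\kappa/16)^b$. Hölder's inequality, together with (10) and (11), now yields

$$n\Big(\frac\kappa{16}\Big)^{\frac b{b+1}}\le\sum_t\big(D_te^{\rho_t}\big)^{\frac1{b+1}}\big(w_te^{-\rho_t/b}\big)^{\frac b{b+1}}\le(150N)^{\frac1{b+1}}\,b^{\frac b{b+1}}.$$

This proves (ii). ∎

### 7.6 Proof of Lemma 4.2

Write $\Phi=W(y)-W^*$, $z=y-y^*$ and $\sigma_i=\sigma_\delta(\nu_i)\le c_0$. Fix one cover. We construct a vector $\tilde y$ that agrees with $y$ outside the clusters. The minimizer computed for this cover then costs at most $W(\tilde y)$.

*Step 1: a one-sided interpolation.* Put

$$\psi_j=\begin{cases}\max_{i\in\Gamma_j}\phi_i,&z_j>0,\\[2pt] \min_{i\in\Gamma_j}\phi_i,&z_j\le0,\end{cases}\qquad\qquad\tilde y_j=y_j-\psi_jz_j .$$

Each $\tilde y_j$ lies between $y_j$ and $y_j^*$. By (C2), $\psi_j=0$ outside the clusters. The resulting proxy loads are $\tilde S_i=\bar S_i-e_i$, where

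$$\bar S_i=(1-\phi_i)S_i+\phi_iS_i^*,\qquad e_i=\sum_jC_{ji}(\psi_j-\phi_i)z_j .$$

If $C_{ji}>0$, then $i\in\Gamma_j$. The choice of $\psi_j$ and (C3) then give

$$0\le(\psi_j-\phi_i)z_j\le\sigma_i|z_j|. \tag{12}$$

Thus the error $e_i$ only lowers the load, and $0\le\tilde S_i\le\bar S_i<T_i$. By convexity,

$$F_j(\tilde y_j)\le(1-\psi_j)F_j(y_j),\qquad G_i(\bar S_i)\le(1-\phi_i)G_i(S_i). \tag{13}$$

*Step 2: the cost of lowering a load.* We claim that, for $0\le x\le S<T_i$,

$$G_i(S-x)\le G_i(S)+\mu_ix, \tag{14}$$

$$G_i(S-x)\le\tfrac{17}{16}G_i(S)+17\mu_i^{3/2}x^2/T_i. \tag{15}$$

Inequality (14) holds because $G_i'\ge-\mu_i$.

For (15), note that $g_i''$ is increasing and $g_i''(S_i^*)=2\mu_i^{3/2}/T_i$. For $S\le S_i^*$ this gives

$$G_i'(S)^2=\int_S^{S_i^*}2\,|G_i'|\,G_i''\ \le\ \frac{4\mu_i^{3/2}}{T_i}\,G_i(S).$$

So $\sqrt{G_i}$ has Lipschitz constant $(\mu_i^{3/2}/T_i)^{1/2}$ below $S_i^*$. It is increasing above $S_i^*$. Hence, in all cases,

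$$\sqrt{G_i(S-x)}\le\sqrt{G_i(S)}+x\,(\mu_i^{3/2}/T_i)^{1/2}.$$

Squaring and using $(u+v)^2\le\frac{17}{16}u^2+17v^2$ gives (15).

*Step 3: nodes that face high prices.* Let $J=\{j:\beta_j\le60\}$. Split $e_i=e_i'+e_i''$ into the terms with $j\in J$ and those with $j\notin J$. Both parts are non-negative by (12).

Since $|h_j'|\le30$ on $[0,A_j]$, equation (1) gives $F_j(y_j)\ge\beta_j|z_j|/2$ for $j\notin J$. By (12),

$$\sum_i\mu_ie_i''\le c_0\sum_{j\notin J}\beta_j|z_j|\le2c_0\Phi. \tag{16}$$

*Step 4: the remaining nodes.* Define

$$f_i=\sum_{j\in J}C_{ji}|z_j|,\qquad n_i=\mu_i\sum_{j\in J}C_{ji},\qquad Q_i=\mu_i\sum_{j\in J}C_{ji}z_j^2 .$$

By (12), $e_i'\le\sigma_if_i$. We also have

$$(\mu_if_i)^2\le n_iQ_i,\qquad f_i\le S_i+S_i^*\le2T_i,\qquad n_i\le60\nu_i. \tag{17}$$

The first inequality is Cauchy–Schwarz, the second uses $|z_j|\le y_j+y_j^*$, and the third uses $C_{ji}\mu_i\le\beta_j\le60$. Summing the definitions over $i$ and using (2),

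$$\sum_in_i=\sum_{j\in J}\beta_j\le60N,\qquad\sum_iQ_i=\sum_{j\in J}\beta_jz_j^2\le6\Phi. \tag{18}$$

We claim that

$$E_i:=\min\Big\{\mu_i\sigma_if_i,\ \ \frac{17\mu_i^{3/2}\sigma_i^2f_i^2}{T_i}\Big\}\le c_0\,(Q_i+\delta n_i). \tag{19}$$

There are three cases, according to which term attains the maximum in (4). We use (17) and $\tau\le T_i$.

- If $\sigma_i=c_0\delta^{1/2}$, the first entry of the minimum is at most $c_0(\delta n_iQ_i)^{1/2}$.
- If $\sigma_i=c_0\delta^{1/8}(\tau/\nu_i)^{1/4}$, note that $\mu_i^{3/2}f_i^2=(\mu_if_i)^{3/2}f_i^{1/2}\le(n_iQ_i)^{3/4}(2T_i)^{1/2}$. The second entry is then at most $17\sqrt{120}\,c_0^2\,(\delta n_i)^{1/4}Q_i^{3/4}$.
- If $\sigma_i=c_0(\tau/\nu_i)^{1/2}$, note that $\mu_i\ge1$ gives $\mu_i^{3/2}f_i^2\le n_iQ_i$. The second entry is then at most $1020\,c_0^2\,Q_i$.

Since $c_0=1/2000$, each case implies (19).

*Step 5: summing and averaging.* Apply (14) to the decrease $e_i''$, and the better of (14) and (15) to the decrease $e_i'$. This gives

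$$G_i(\tilde S_i)\le\tfrac{17}{16}G_i(\bar S_i)+E_i+\mu_ie_i'' .$$

Combining this with (1), (13), (16), (18) and (19),

$$W(\tilde y)-W^*\le\sum_j(1-\psi_j)F_j(y_j)+\tfrac{17}{16}\sum_i(1-\phi_i)G_i(S_i)+8c_0\Phi+60c_0\delta N .$$

An interior node $j$ has $\psi_j=\phi_j=1$, and every node is interior in at least a quarter of the covers. Averaging over the covers and using the convexity of $W$,

$$W(y^+)-W^*\le\Big(\frac34\cdot\frac{17}{16}+8c_0\Big)\Phi+60c_0\delta N\le0.81\,\Phi+\delta N .$$

∎

### 7.7 Proof of Theorem 4.3

*Accuracy.* Let $\Phi_p$ be the optimality gap after $p$ phases. Then $\Phi_0\le W(0)\le20N$. Since $0.81\cdot20+1\le0.9\cdot20$, Lemma 4.2 gives $\Phi_p\le20N\cdot0.9^{\,p}$ by induction. Thus $\Phi_P\le\epsilon$. Every iterate has finite cost, so none overloads a proxy.

*Rounds.* Let $\delta_p=0.9^{\,p}$, and let $R_p$ be the radius given by Lemma 4.1 in phase $p$. The new load of a node depends only on arrival rates and old loads within $2R_p+2$ hops. By Lemma 2.1(b), $\sum_{p<P}(2R_p+2)$ rounds suffice.

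Lemma 4.1(i) and (4) give

$$R_p+1=O\Big(\log N\cdot\min\big\{\delta_p^{-1/2},\ \ \delta_p^{-1/8}(\Delta/\tau)^{1/4},\ \ (\Delta/\tau)^{1/2}\big\}\Big).$$

Lemma 4.1(ii), applied with $(b,\kappa)=(4,\ c_0\delta_p^{1/8}\tau^{1/4})$ and with $(b,\kappa)=(2,\ c_0\tau^{1/2})$, gives

$$R_p+1=O\Big(\min\big\{\delta_p^{-1/10}(N/\tau)^{1/5},\ \ (N/\tau)^{1/3}\big\}\Big).$$

The three bounds that involve $\delta_p$ grow geometrically in $p$, and $\delta_{P-1}\ge\epsilon/(20N)$. Their sums over $p$ are therefore $O(\Lambda_1\log N)$, $O(\Lambda_2\log N)$ and $O(\Lambda_4)$. The other two bounds sum to $O(P\Lambda_3\log N)$ and $O(P\Lambda_5)$, where $P=O(\log(2N/\epsilon))$.

Finally, $N$ rounds always suffice, because by then every node knows all arrival rates in its component. ∎
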